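\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\boldsymbol{D}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\QED{~\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\title{A One-Entry Proof of the Clustering Guarantee for Dissimilarity-based Sparse Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
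Dissimilarity-based Sparse Subset Selection (DS3) is a convex program that picks a few elements of a source set to represent a target set. The main theorem of Elhamifar, Sapiro and Sastry says that if the two sets split into matching groups, and the regularization parameter is below an explicit margin, then every target is represented from within its own group. We prove this theorem, with the same hypothesis and margin and for every $\ell_p$ row norm, by moving one entry of the assignment matrix. The proof consists of one inequality and needs neither block decompositions nor duality. We also revisit the companion theorem on when a single representative is optimal. For $p=2$, we derive it from the Cauchy--Schwarz inequality. For $p=\infty$, we show that the stated threshold is incorrect, that multiplying it by the number of targets repairs it, and that no smaller factor does.
\end{abstract}

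\section{Introduction}
\IEEEPARstart{A}{} summary of a dataset should not overlook any of the groups that the data form. Elhamifar, Sapiro and Sastry \cite{ESS} established such a guarantee for DS3, which chooses representatives by balancing an encoding cost against a row-sparsity penalty with weight $\lambda$. Their main theorem \cite[Theorem 2]{ESS} allows arbitrary dissimilarities. It says that no assignment crosses between groups as long as $\lambda$ is smaller than a margin $\lambda_g$.

The theorem can be seen in a single entry of the assignment matrix. Suppose that a target gives weight $t$ to a source in another group. Handing that weight to the medoid of its own group saves at least $\lambda_g t$ in encoding cost and adds at most $\lambda t$ to the penalty. This comparison is the whole of our proof.

\subsection{Prior Work on Clustering Guarantees}
Earlier arguments for guarantees of this kind are of two types.

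The first type uses optimality conditions or duality. Elhamifar, Sapiro and Vidal \cite{ESV} introduced the program for identical source and target sets. As described in \cite{NW}, their guarantee rests on the Karush--Kuhn--Tucker conditions and a more restrictive separation assumption. Nellore and Ward \cite{NW} construct dual certificates for exact recovery by the $k$-medoids linear program, and Yen et al.\ \cite{Yen} prove exactness of a related relaxation under separation conditions. Those results differ from the theorem considered here in both hypothesis and conclusion. For $p=\infty$, DS3 is the linear relaxation of uncapacitated facility location, and the theorem can be deduced from the standard complementary slackness conditions for that relaxation \cite[Section 4.5]{WS}. This route needs strong duality and, as it stands, does not cover $p=2$.

The second type improves a given feasible solution directly. Weighing a saving in assignment cost against the cost of opening a facility is a classical device in plant location \cite{ER,Kh}; see \cite{LM} for more recent reduction rules. The closest argument to ours is the one in \cite{ESS}, which is the only earlier proof of the full theorem that we know. It reorders both sets, writes the dissimilarity and assignment matrices in block form, and transfers all out-of-group blocks of a row to the medoids of the other groups simultaneously. It then bounds the new objective from above and the old one from below, and compares the two bounds by passing from $\ell_p$ to $\ell_1$ norms.

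The idea of transferring weight to a medoid is thus due to \cite{ESS}, and reassigning a single client is standard in facility location. Our observation is that the $\ell_1$ bound with which \cite{ESS} ends is additive over entries. The simultaneous transfer therefore gains nothing, and the block analysis that supports it can be removed.

\subsection{Paper Contributions}
We number our theorems and corollary as in \cite{ESS}. None of the proofs relies on a cited result.

\smallskip\noindent\textbf{--} We prove the main theorem (Theorem \ref{thm:cluster}) at full strength. One displayed inequality replaces the nine displays of the original proof. The only facts used about the norm are the triangle inequality and that deleting a coordinate cannot increase it.

\smallskip\noindent\textbf{--} The same inequality restricts the support of solutions when there is no partition, and it bounds the misassigned weight of approximate solutions (Remark \ref{rem:more}).

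\smallskip\noindent\textbf{--} Independently, we give a short proof of the single-representative threshold for $p=2$, without subgradients. The case $p=\infty$ of \cite[Theorem 1]{ESS} is false as stated (Example \ref{ex:counter}), and we prove a corrected version with the best possible factor (Theorem \ref{thm:max}).

\section{Dissimilarity-based Sparse Subset Selection (DS3)}
In this section, we recall the setting of \cite{ESS}.

\subsection{Problem Statement}
Let $\X$ be a set of $M\geq 2$ sources and $\Y$ a set of $N$ targets. The real number $d_{ij}$ is the cost of representing target $j$ by source $i$. These numbers form an $M\times N$ matrix $\D$ with rows $\dd_i^\top$. They need not be nonnegative, symmetric or metric. We write $\e_i$ for a standard basis vector and $\1$ for the all-ones vector.

\subsection{DS3 Algorithm}
The unknown is an $M\times N$ matrix $\Z$ with rows $\z_i^\top$, whose entry $z_{ij}$ is the weight that target $j$ gives to source $i$. For $\lambda>0$ and $1\leq p\leq\infty$, DS3 solves
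\begin{equation}
\label{eq:ds3}
\begin{split}
&\min_{\Z}\; J(\Z)\triangleq \lambda\sum_{i=1}^M\|\z_i\|_p+\sum_{i=1}^M \dd_i^\top\z_i\\
&\operatorname{s.t.}~~ \1^\top\Z=\1^\top,~~\Z\geq\0 .
\end{split}
\end{equation}
A \emph{solution} is a minimizer of \eqref{eq:ds3}; one exists by compactness. Its nonzero rows are the \emph{representatives}. The values of $p$ considered in \cite{ESS} are $2$ and $\infty$.

\section{Theoretical Analysis}
In this section, we state the results for large $\lambda$, for jointly partitioned sets, and for identical sets. All proofs are in the appendix. The main theorem, in Section \ref{sec:cluster}, does not depend on Section \ref{sec:reg}.

\subsection{Regularization Parameter Effect}
\label{sec:reg}
Assume that a unique index $\ell$ minimizes $\1^\top\dd_i$, and put $\bdelta_i\triangleq\dd_i-\dd_\ell$, so that $\1^\top\bdelta_i>0$ for $i\neq\ell$. The thresholds defined in \cite{ESS} are
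\begin{equation}
\lambda_{\max,2}\triangleq\max_{i\neq\ell}\frac{\sqrt N\,\|\bdelta_i\|_2^2}{2\,\1^\top\bdelta_i},
\quad
\lambda_{\max,\infty}\triangleq\max_{i\neq\ell}\frac{\|\bdelta_i\|_1}{2}.
\end{equation}

\begin{theorem}
\label{thm:max}
Let $\Z^*=\e_\ell\1^\top$, which assigns every target to source $\ell$.

(a) For $p=2$, $\Z^*$ is a solution of \eqref{eq:ds3} if $\lambda\geq\lambda_{\max,2}$, and it is the only solution if $\lambda>\lambda_{\max,2}$.

(b) For $p=\infty$, $\Z^*$ is the only solution if $\lambda\geq N\lambda_{\max,\infty}$. For each $N\geq2$, the factor $N$ cannot be replaced by a smaller number.
\end{theorem}

\smallskip
Part (b) is asserted in \cite[Theorem 1]{ESS} without the factor $N$. The next example refutes that assertion. It also shows that uniqueness in part (a) can fail at the threshold.

\smallskip
\begin{example}
\label{ex:counter}
For $a>2$, let
\begin{equation}
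\D=\begin{bmatrix}a&0\\0&a\\1&1\end{bmatrix},
\end{equation}
so that $\ell=3$. Sending each target to its zero-cost source has objective $2\lambda$. If $p=\infty$ and $a=3$, then $\lambda_{\max,\infty}=3/2$, yet $J(\Z^*)=\lambda+2>2\lambda$ for all $\lambda\in[3/2,2)$. If $p=2$ and $a=2+\sqrt2$, then $\lambda_{\max,2}=2+\sqrt2$, and at this value of $\lambda$ we have $J(\Z^*)=\sqrt2\lambda+2=2\lambda$.
\end{example}

\smallskip
\begin{remark}
The argument for $p=\infty$ in \cite{ESS} tests the rows $i\neq\ell$ one at a time, which lets the subgradient of $\|\z_\ell\|_\infty$ depend on $i$. Optimality requires one subgradient that works for all rows. The issue does not arise for $p=2$, where this subgradient is unique.
\end{remark}

\subsection{Clustering Guarantees}
\label{sec:cluster}
Let $\{\G^x_k\}_{k=1}^L$ and $\{\G^y_k\}_{k=1}^L$ be partitions of the source and target indices into nonempty groups. We take $L\geq2$, as there is nothing to prove for one group. The following two notions are those of \cite{ESS}.

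\smallskip
\begin{definition}
The \emph{medoid} $c_k$ is an index $i\in\G^x_k$ that minimizes $\max_{j\in\G^y_k}d_{ij}$.
\end{definition}

\smallskip
\begin{definition}
The sets $\X$ and $\Y$ \emph{jointly partition} into $\{(\G^x_k,\G^y_k)\}_{k=1}^L$ if $d_{c_kj}<d_{ij}$ for all $k$, all $j\in\G^y_k$ and all $i\notin\G^x_k$.
\end{definition}

\smallskip
We can now state the main theorem of \cite{ESS}.

\smallskip
\begin{theorem}
\label{thm:cluster}
Suppose that $\X$ and $\Y$ jointly partition into $\{(\G^x_k,\G^y_k)\}_{k=1}^L$, and let
\begin{equation}
\lambda_g\triangleq\min_k\;\min_{j\in\G^y_k}\;\min_{i\notin\G^x_k}\,(d_{ij}-d_{c_kj}).
\end{equation}
If $\lambda<\lambda_g$ and $1\leq p\leq\infty$, then every solution of \eqref{eq:ds3} has $z_{ij}=0$ whenever $j\in\G^y_k$ and $i\notin\G^x_k$. That is, for each $k$, the targets in $\G^y_k$ take all their representatives from $\G^x_k$.
\end{theorem}

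\smallskip
Since each column of $\Z$ sums to one, it follows that every source group contains a representative.

\smallskip
\begin{remark}
\label{rem:more}
The proof gives two further facts. First, for any $\D$ and $\lambda$, with or without a partition, every solution satisfies
\begin{equation}
\label{eq:local}
z_{ij}>0\;\Longrightarrow\; d_{ij}\leq\lambda+\min_c d_{cj}.
\end{equation}
For $p=\infty$, this is a familiar property of the facility location relaxation. Second, under the hypotheses of Theorem \ref{thm:cluster}, a feasible $\Z$ whose objective is within $\varepsilon$ of the minimum satisfies
\begin{equation}
\label{eq:stable}
\sum_{k}\sum_{j\in\G^y_k}\sum_{i\notin\G^x_k}z_{ij}\;\leq\;\frac{\varepsilon}{\lambda_g-\lambda}.
\end{equation}
\end{remark}

\subsection{Identical Source and Target Sets}
When $\X=\Y$, taking every point as its own group describes the solution for small $\lambda$.

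\smallskip
\begin{corollary}
\label{cor:id}
Let $\X=\Y$, and suppose that $\lambda_{\min}\triangleq\min_j\min_{i\neq j}(d_{ij}-d_{jj})$ is positive. For $\lambda\leq\lambda_{\min}$, the identity matrix is a solution of \eqref{eq:ds3}. It is the only solution if, in addition, $\lambda<\lambda_{\min}$ or $p<\infty$.
\end{corollary}

\smallskip
\begin{example}
Take two points at distance one, with $p=\infty$ and $\lambda=\lambda_{\min}=1$. The identity matrix and $\e_1\1^\top$ both have objective $2$. Hence uniqueness can fail in the case that Corollary \ref{cor:id} excludes, and the condition $\lambda<\lambda_g$ of Theorem \ref{thm:cluster} cannot be relaxed to $\lambda\leq\lambda_g$ for $p=\infty$.
\end{example}

\section{Conclusion}
The clustering guarantee of DS3 holds because any single out-of-group entry can be moved at a profit. This argument is the same for all $\ell_p$ norms and also controls approximate solutions. The single-representative threshold follows from a separate application of H\"older's inequality, once its value for $p=\infty$ is corrected.

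\appendices
\section*{Proofs of Theoretical Results}

The proofs of the two theorems are independent of each other. The first is a weak duality argument, written out in full. It spreads the penalty evenly over the targets, as the multipliers of Nellore and Ward \cite[Section 2]{NW} do.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:max}}:
Put $q=2$ and $\uu=\1/\sqrt N$ if $p=2$, and put $q=1$ and $\uu=\1/N$ if $p=\infty$. In both cases $\|\uu\|_q=1$ and $\uu^\top\1=\|\1\|_p$. Let $\w_i=\lambda\uu-\bdelta_i$, and let $\w_i^+$ be its entrywise positive part. For feasible $\Z$, the relations $\sum_i\z_i=\1$ and $\z_i\geq\0$, together with H\"older's inequality, give
\begin{equation}
\begin{split}
J(\Z)-J(\Z^*)&=\sum_i\big(\lambda\|\z_i\|_p-\w_i^\top\z_i\big)\\
&\geq\sum_i\big(\lambda-\|\w_i^+\|_q\big)\|\z_i\|_p .
\end{split}
\end{equation}
The term $i=\ell$ of the last sum is zero. Hence $\Z^*$ is a solution if $\|\w_i^+\|_q\leq\lambda$ for all $i\neq\ell$. If these inequalities are strict, then every solution has $\z_i=\0$ for $i\neq\ell$ and so equals $\Z^*$. Fix $i\neq\ell$.

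\smallskip\noindent\emph{Case of $p=2$.} We have
\begin{equation}
\|\w_i^+\|_2^2\leq\|\w_i\|_2^2=\lambda^2-\frac{2\lambda}{\sqrt N}\1^\top\bdelta_i+\|\bdelta_i\|_2^2 .
\end{equation}
This is at most $\lambda^2$ when $\lambda\geq\lambda_{\max,2}$, and less than $\lambda^2$ when $\lambda>\lambda_{\max,2}$.

\smallskip\noindent\emph{Case of $p=\infty$.} We have
\begin{equation}
\lambda-\|\w_i^+\|_1=\sum_{j}\min\{\delta_{ij},\lambda/N\}.
\end{equation}
If no $\delta_{ij}$ exceeds $\lambda/N$, the sum is $\1^\top\bdelta_i>0$. Otherwise, one term equals $\lambda/N\geq\|\bdelta_i\|_1/2$, while the negative terms have total magnitude $(\|\bdelta_i\|_1-\1^\top\bdelta_i)/2<\|\bdelta_i\|_1/2$. The sum is again positive.

\smallskip\noindent\emph{Sharpness of the factor $N$.} Let $N\geq2$, $M=N+1$ and $\eta>0$. Take $\dd_i=(N+\eta)\e_i$ for $i\leq N$, and $\dd_M=\1$. Then $\ell=M$, $\lambda_{\max,\infty}=N-1+\eta/2$ and $J(\Z^*)=\lambda+N$. The matrix with $\z_i=(\1-\e_i)/(N-1)$ for $i\leq N$ and $\z_M=\0$ is feasible and has objective $\lambda N/(N-1)$. Thus $\Z^*$ is not a solution for any $\lambda<N(N-1)$. The ratio $N(N-1)/\lambda_{\max,\infty}$ tends to $N$ as $\eta\to0$.
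\QED

\noindent\textbf{Proof of Theorem \ref{thm:cluster} (main theorem)}:
Let $\Z$ be feasible, and suppose that $t=z_{ij}>0$ for some $j\in\G^y_k$ and $i\notin\G^x_k$. Put $c=c_k$. Form $\Z'$ by setting the entry $(i,j)$ to zero and adding $t$ to the entry $(c,j)$. This preserves nonnegativity and column sums, so $\Z'$ is feasible. The norm of row $i$ does not increase. By the triangle inequality, the norm of row $c$ increases by at most $\|t\e_j\|_p=t$. No other row changes, so
\begin{equation}
\label{eq:move}
J(\Z')-J(\Z)\;\leq\;t\,(\lambda+d_{cj}-d_{ij}).
\end{equation}
The right-hand side is at most $t(\lambda-\lambda_g)<0$. Hence $\Z$ is not a solution.
\QED

\noindent\textbf{Proof of Remark \ref{rem:more}}:
The derivation of \eqref{eq:move} is valid for any positive entry $z_{ij}$ and any $c\neq i$. At a solution its left-hand side is nonnegative, which gives \eqref{eq:local}. For \eqref{eq:stable}, move the positive out-of-group entries to the medoids one after another. Moving an entry of size $t$ lowers $J$ by at least $t(\lambda_g-\lambda)$ and leaves the other out-of-group entries unchanged. The total decrease is at most $\varepsilon$.
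\QED

\noindent\textbf{Proof of Corollary \ref{cor:id}}:
Starting from any feasible $\Z$, move each positive off-diagonal entry $z_{ij}$ to position $(j,j)$. The result is the identity matrix. By \eqref{eq:move} with $c=j$, no move increases $J$, and each one lowers it if $\lambda<\lambda_{\min}$. If $p<\infty$, deleting a positive entry strictly lowers the norm of row $i$. Then \eqref{eq:move} is strict, and each move lowers $J$ at $\lambda=\lambda_{\min}$ as well.
\QED

\end{document}
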